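# The Optimal Number of Comparisons in Bottom-Up Implementations of UPGMA and WPGMA

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $O(n^2)$-time implementation of UPGMA by Gronau and Moran makes about $2n^2$ comparisons in the worst case. We show that the best possible number is $n^2+o(n^2)$, among implementations which examine the data by comparing cluster distances and never retract a join. For UPGMA and WPGMA we construct a metric on which every such implementation makes at least $(n-1)(n-2)$ comparisons. For every convex reduction formula with the swapping property, we give an always-correct randomized implementation with $n^2+O(n^{3/2}\log n)$ expected comparisons and $O(n^2)$ expected time. We also give a deterministic one with $n^2+o(n^2)$ comparisons, whose bookkeeping is not polynomial. Deterministic algorithms for UPGMA or WPGMA which use arbitrary linear tests still need $0.635n^2-O(n)$ tests.

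**Key Words:** Hierarchical clustering, UPGMA, comparison complexity, lower bounds, nearest-neighbor chains

## 1 Introduction

A closest-pair clustering algorithm turns a symmetric matrix $D$ of distances between $n$ elements into a hierarchy. Beginning with singletons, it repeatedly joins two clusters at minimum distance and obtains the distances from their union by a *reduction formula*. Following Gronau and Moran [9], we call this the *globally closest pair* (GCP) scheme. An algorithm is *faithful* if its output is always the hierarchy of some GCP execution. The best known formulae are *weighted means*:

$$D(C,A\cup B)=\alpha D(C,A)+(1-\alpha)D(C,B), \tag{1.1}$$

where $0<\alpha<1$ depends only on $|A|$ and $|B|$. UPGMA takes $\alpha=|A|/(|A|+|B|)$, and WPGMA takes $\alpha=1/2$.

A formula is *convex* if $D(C,A\cup B)$ always lies between $D(C,A)$ and $D(C,B)$. It has the *swapping property* if two disjoint joins give the same matrix in either order. UPGMA and WPGMA have both properties. For such formulae it suffices to join *locally* closest pairs, and these can be found in $O(n^2)$ total time along a descending path of nearest neighbors [9]. The technique is also known as the nearest-neighbor chain; see [12, 13] for its earlier history. Eppstein [6] attains $O(n^2)$ time for arbitrary constant-time formulae.

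Since the input has $\binom n2$ entries, what remains to be improved is the constant. Later hardness results concern sparse graphs [2] and parallel time [5], and do not address it. We know of no earlier lower bound beyond the roughly $n^2/2$ comparisons forced by the size of the input, and of no earlier implementation shown to make $n^2+o(n^2)$ comparisons.

We determine the constant in the following model. A *bottom-up implementation* starts with the singletons and has two operations:

- It may compare any two distances obtained so far, including distances between clusters that have since disappeared. The outcome is $<$, $=$ or $>$.
- It may irrevocably join two present clusters, thereby obtaining the distances from their union to the other present clusters.

It learns about the distances only through these comparisons. Other computation, including the evaluation of the formula, is not counted. The implementations in [4, 6, 9] are of this kind. An execution obtains $\binom n2+\binom{n-1}2=(n-1)^2$ distances in all. For UPGMA and WPGMA, our results say that about one comparison for each of them is necessary and sufficient.

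Section 2 proves the lower bound for weighted means. Section 3 proves a weaker bound that holds without the bottom-up restriction. Section 4 matches the first bound with a randomized algorithm that uses only arrays and tournament trees, and Section 5 matches it deterministically.

## 2 An $(n-1)(n-2)$ Lower Bound for UPGMA

We first count the comparisons of the descending path algorithm. Each of its steps scans one row for a minimum, and then either extends the path or joins its last two clusters. At most $n+2j$ scans precede the $j$-th join. A scan costs at most as many comparisons as there are joins still to come. The total is therefore at most $\sum_{j<n}(n+2j)=2n(n-1)$.

This is nearly attained on the points $3,9,\dots,3^n$ of the line, if the path starts at $3^n$. There are $n$ scans before the first join and two before each later one, giving $2n^2-O(n)$ comparisons. Letting the scans skip clusters already on the path repairs this example, but not the following one. Let $D(i,y)=y$ for $i<y<n$ and $D(i,n)=n+i$, and start at $n$. The path never has more than three clusters, and each join but the last takes three scans, giving $3n^2/2-O(n)$ comparisons.

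A lower bound has to allow for inference, since a new distance is a known average of distances that have already been examined. We construct an input on which such inference saves nothing.

Fix a weighted mean, and let the elements be $1,\dots,n$. Put $A_j=\{1,\dots,j\}$. The *caterpillar* is the hierarchy whose $j$-th join unites $A_j$ and $\{j+1\}$; its joins can occur only in this order. For $y>j$, let $a_j(y)$ be the distance between $A_j$ and $\{y\}$ produced by these joins. Then $a_1(y)=D(1,y)$, and

$$a_j(y)=\alpha_j a_{j-1}(y)+(1-\alpha_j)D(j,y)\qquad(2\le j<y\le n) \tag{2.1}$$

for fixed $\alpha_j\in(0,1)$. Any choice of the numbers $a_j(y)$ thus determines a unique matrix $D$.

Let $h_1=1$ and $h_j=\alpha_jh_{j-1}+2(1-\alpha_j)$, so that $1=h_1<h_2<\dots<2$. For a small $\varepsilon>0$, choose

$$a_j(y)=h_j+\varepsilon^j y. \tag{2.2}$$

By (2.1), this gives

$$D(j,y)=2-\frac{\alpha_j-\varepsilon}{1-\alpha_j}\,\varepsilon^{j-1}y\qquad(2\le j<y\le n). \tag{2.3}$$

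For the rest of this section $n$ is fixed and $\varepsilon$ is sufficiently small. The numbers in (2.2) and (2.3) are then all distinct. They lie in $[1,2]$, so $D$ is a metric. Before the $j$-th join of the caterpillar, the unique smallest present distance is $a_j(j+1)$. Hence the caterpillar is the only correct output.

**Lemma 2.1.** *Let $1\le j\le n-2$ and $y\ge j+2$, and let $q$ be one of the distances $a_j(y)$ and $D(j+1,y)$. There is a positive matrix $D'$ with the following properties.*

1. *No GCP execution on $D'$ creates $A_{j+1}$.*
2. *Consider two distances obtained before the $j$-th join of the caterpillar. They compare in the same way under $D$ and $D'$, unless the larger of them under $D$ is $q$.*

*Proof.* The distances in question are the entries of the matrix and the numbers $a_i(z)$ with $i\le j$.

*Case 1: $q=D(j+1,y)$.* Lower this entry to $1/2$. None of the other distances in question changes. Every GCP execution now begins by creating $\{j+1,y\}$, which excludes $A_{j+1}$.

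*Case 2: $q=a_j(y)$.* Lower $D(j,y)$ by $n\varepsilon^j/(1-\alpha_j)$, where $\alpha_1=0$. This lowers $q$ by $n\varepsilon^j$, to at most $h_j$. If $j=1$, no other distance in question changes. If $j\ge2$, the only other one that changes is $D(j,y)$. It moves by $O(\varepsilon^j)$, whereas (2.2) and (2.3) separate it from every other distance by $\Omega(\varepsilon^{j-1})$. So it keeps its place in the order, which proves the second property.

On $D'$, the first $j-1$ joins of the GCP scheme are unchanged, and the next one creates $A_j\cup\{y\}$. This excludes $A_{j+1}$. □

**Theorem 2.2.** *For every weighted mean and every $n\ge2$, there is a metric on $n$ elements on which every faithful bottom-up implementation makes at least $(n-1)(n-2)$ comparisons. This also holds for every run of a randomized implementation that is always faithful.*

*Proof.* Fix the random choices, if any, and run the implementation on $D$. It must build the caterpillar. Let $q$ be as in Lemma 2.1, and suppose that $q$ is not the larger member of any comparison made before the $j$-th join. Then the run on $D'$ is identical up to and including that join. It therefore creates $A_{j+1}$, contradicting faithfulness.

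Each comparison has at most one larger member, and the number of choices for $q$ is $\sum_{j=1}^{n-2}2(n-j-1)=(n-1)(n-2)$. □

## 3 A Lower Bound for Arbitrary Linear Tests

An algorithm might also evaluate tentative clusters, or compare other combinations of the input. We allow this by considering *linear decision trees*. Each internal node of such a tree tests the sign of an arbitrary affine function of the entries of $D$, and each leaf names a hierarchy.

The inputs on which a given sequence of joins is legal form a polyhedral cone; for UPGMA these cones are studied in [3]. We find a section of the caterpillar's cone with many vertices. We then count leaves against vertices, in the spirit of Fussenegger and Gabow [7] and of Yao and Rivest [14].

Keep the numbers $h_j$ of Section 2. Let $L$ be the affine space of matrices with $a_j(j+1)=h_j$ for all $j$. Its dimension is $d=\binom{n-1}2$.

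**Lemma 3.1.** *The matrices in $L$ for which the caterpillar is a correct output form a $d$-dimensional polytope $K$ with at least $2^d$ vertices. In the interior of $K$ relative to $L$, no other output is correct.*

*Proof.* Since the $h_j$ increase, the caterpillar is correct exactly when $a_j(y)\ge h_j$ and $D(j+1,y)\ge h_j$ for all $y\ge j+2$. It is the only correct output when these inequalities are strict. Put $z_j(y)=a_j(y)-h_j$, so that $z_{y-1}(y)=0$. By (2.1), the inequalities become

$$0\le z_j(y)\le\frac{z_{j+1}(y)+h_{j+1}-h_j}{\alpha_{j+1}}\qquad(1\le j\le y-2).$$

Choose the coordinates in decreasing order of $j$. Each ranges over a bounded interval of positive length, so $K$ is a $d$-dimensional polytope. Taking an endpoint every time makes $d$ independent inequalities tight, and yields $2^d$ distinct vertices. □

We use the following consequence of McMullen's Upper Bound Theorem [11]. A $d$-dimensional polytope with at most $d+k$ facets has at most $2\binom{\lfloor d/2\rfloor+k}{k}$ vertices.

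**Lemma 3.2.** *If a linear decision tree of depth $d+k$ is faithful on all positive matrices, then*

$$2^d\le 2^{k+1}\binom{\lfloor d/2\rfloor+k}{k}.$$

*Proof.* Restrict the tree to $L$. Bypass the tests that are constant on $L$, and delete the equality branches of the others. The inputs reaching a node $w$ now form an open convex cell. Let $Q_w$ be its intersection with the interior of $K$, and keep only the nodes with $Q_w\ne\emptyset$. Every kept internal node has a kept child. Call it a *fork* if it has two.

A kept leaf must name the caterpillar. Its cell lies in $K$, since otherwise convexity would put in the cell a positive matrix just outside $K$. The closure of this cell is thus a $d$-dimensional polytope with at most $d+k$ facets.

For a vertex $v$ of $K$, let $T_v$ be the subtree of nodes $w$ with $v\in\overline{Q_w}$. It contains the root, and a child of each of its internal nodes. At a leaf of $T_v$, the point $v$ is a vertex of the closed cell. So at least $d$ of the hyperplanes tested on the way to that leaf contain $v$, and at most $k$ do not.

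Suppose that a fork $w$ in $T_v$ tests a hyperplane through $v$. Then both its children are in $T_v$. Indeed, if $w'$ is a child and $p\in Q_{w'}$, the half-open segment $(v,p]$ lies in $Q_{w'}$.

Now walk down from the root, choosing uniformly at each fork. Compare this with the walk that chooses uniformly among the children in $T_v$. Along the path to a leaf of $T_v$, their transition probabilities differ at no more than $k$ nodes, each time by a factor of two. Hence the first walk ends in $T_v$ with probability at least $2^{-k}$.

By Lemma 3.1, the closed cell in which the walk ends has at least $2^{d-k}$ vertices in expectation. The Upper Bound Theorem completes the proof. □

**Theorem 3.3.** *For every weighted mean and $n\ge3$, every deterministic faithful linear decision tree has depth at least $1.27\binom{n-1}2-1=0.635n^2-O(n)$.*

*Proof.* The binomial theorem gives $\binom{r+k}{k}(1/3)^k(2/3)^r\le1$. Lemma 3.2 therefore implies $2^d\le2\cdot6^k(3/2)^{d/2}$, and so

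$$k\ge\frac{\left(1-\frac12\log_2\frac32\right)d-1}{\log_26}\ge0.27d-1.\qquad\square$$

Section 5 gives an upper bound of $n^2+o(n^2)$ for UPGMA and WPGMA in this model as well. We leave the exact constant for arbitrary linear tests open.

## 4 A Randomized Implementation with $n^2+O(n^{3/2}\log n)$ Comparisons

From now on the reduction formula is any convex formula with the swapping property.

Keeping a priority queue for a row, as in [4], avoids scanning it twice. However, the queue must then be updated at every join until its cluster disappears. We arrange that only about $\sqrt n$ queues exist at a time, by descending from the best row of a random sample. For a single descent this is Aldous's local search method [1]. The swapping property will let one sample serve all $n-1$ joins, although the order of the joins depends on that sample.

We first remove ties. Number the pairs of elements, and let $\kappa(A,B)$ be the largest number of a pair with one element in $A$ and one in $B$. The *key* of $\{A,B\}$ is $(D(A,B),\kappa(A,B))$, ordered lexicographically. Comparing keys takes one comparison of distances. Pairs present at the same time have distinct keys, and convexity gives

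$$\operatorname{key}(C,A\cup B)\ge\min\{\operatorname{key}(C,A),\operatorname{key}(C,B)\}. \tag{4.1}$$

Each cluster $C$ *points* to the cluster with which it has the smallest key, and we denote this key by $m(C)$. Following pointers from $C$ gives a path of distinct clusters with strictly decreasing edge keys. The path ends in a *mutual pair*, that is, two clusters pointing to each other. No other mutual pair meets the path. A *run* is a sequence of joins of mutual pairs, starting from the singletons. It is *complete* if it has $n-1$ joins.

The following is immediate from (4.1).

**Observation 4.1.** *When a mutual pair is joined, every other cluster that points to neither member keeps its pointer and its value of $m$. In particular, other mutual pairs remain mutual. For each element, the value of $m$ at the cluster containing it never decreases.*

The next lemma refines the exchange argument of [9].

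**Lemma 4.2.** *All complete runs perform the same set of joins, and are faithful. Moreover, for each of these joins $J$ and each element $u$ there is a key $\tau_u(J)$, independent of the run, with the following property. After any run that has not performed $J$, the cluster $C$ containing $u$ satisfies $m(C)\le\tau_u(J)$, with equality if the path from $C$ ends in $J$.*

*Proof.* Let $J_1,\dots,J_{n-1}$ be the run that always joins the pair ending the path from the cluster of $u$. Define $\tau_u(J_i)$ as the value of $m$ at that cluster just before $J_i$. These keys are nondecreasing in $i$.

Consider any run $\sigma$ that omits one of these joins, and let $J_i$ be the first one it omits. We move $J_1,\dots,J_{i-1}$, in turn, to the front of $\sigma$. Each is mutual once its predecessors have been performed, and stays mutual until it is performed. It can therefore be exchanged repeatedly with the join before it. Both orders are legal by Observation 4.1, and they give the same keys by the swapping property.

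After $J_1,\dots,J_{i-1}$, the path from the cluster of $u$ ends in $J_i$. The remaining joins of $\sigma$ differ from $J_i$, so they leave this path and its keys intact. Thus $\sigma$ is not complete, and all complete runs perform the same joins. One complete run always joins the pair of smallest key, and it is a GCP execution.

After $\sigma$, the path from the cluster $C$ of $u$ still ends in $J_i$, and $m(C)=\tau_u(J_i)$. Every join not yet performed is some $J_r$ with $r\ge i$. This proves the last assertion. □

To *open* a cluster is to build a balanced tournament tree on the keys in its row. With $k$ clusters present, this takes $k-2$ comparisons and $O(n)$ time, and reveals the cluster's pointer. The cluster stays open until it is joined. Any other join changes two leaves of its tree, at a cost of $O(\log n)$. The algorithm is given in Table 1.

> **Initialization:** Mark a uniformly random set of $s=\lceil\sqrt n\rceil$ elements. A cluster is *marked* if it contains a marked element.
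>
> While more than one cluster is present:
>
> 1. **Starting point:** Open every marked cluster that is not yet open. Choose a marked cluster $C_1$ minimizing $m(C_1)$.
> 2. **Descent:** Follow the path $C_1,\dots,C_\ell$ from $C_1$, opening its clusters as needed.
> 3. **Reduction:** Join $C_{\ell-1}$ and $C_\ell$. Update the matrix and the trees of the remaining open clusters.

Table 1: Descending from sampled rows

**Lemma 4.3.** *For each join $J$, the expected number of clusters that are open when $J$ is performed is $O(\sqrt n)$.*

*Proof.* At most $s$ clusters are marked. We first show by induction that, at every join, all unmarked open clusters lie on the current path.

Those that survive the join are among $C_2,\dots,C_{\ell-2}$. If there are any, then $\ell\ge4$, and $C_2$ is unmarked because $m(C_2)<m(C_1)$. By Observation 4.1, $m(C_1)$ is unchanged and the values at the marked elements do not decrease. Only $C_2$ can share the key $m(C_1)$, so $C_1$ is chosen again. The next path then begins with $C_1,\dots,C_{\ell-2}$, as required.

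It remains to bound $\ell$ when $J$ is performed. Suppose $\ell\ge3$. Let $u$ be an element of some $C_i$ with $i\ge2$, and let $r$ be any marked element, lying in a cluster $C$. Lemma 4.2 gives

$$\tau_u(J)=m(C_i)<m(C_1)\le m(C)\le\tau_r(J).$$

Order the elements $u$ by $\tau_u(J)$, breaking ties in a fixed way. At least $\ell-1$ elements precede the first marked one. This order does not depend on the sample, so the expected number of such elements is $(n-s)/(s+1)$. □

**Theorem 4.4.** *For every convex formula with the swapping property, the algorithm of Table 1 is always faithful. On every input its expected number of comparisons is at most*

$$(n-1)(n-2)+O(n^{3/2}\log n).$$

*If the formula takes constant time to evaluate, its expected running time is $O(n^2)$.*

*Proof.* Faithfulness follows from Lemma 4.2. Let $S$ be the sum, over all joins, of the number of open clusters. By Lemma 4.3, $\mathbb E S=O(n^{3/2})$.

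Suppose that a cluster is joined when $k$ clusters are present, after surviving $r$ joins while open. Then opening it cost $k-2+r$ comparisons. All the openings together therefore cost at most

$$2\sum_{k=2}^n(k-2)+S=(n-1)(n-2)+S.$$

Tree updates cost $O(S\log n)$, and choosing the starting points costs $O(ns)$. All other work takes $O(n)$ time per opening or join. □

## 5 A Deterministic Implementation with $n^2+o(n^2)$ Comparisons

Without a random sample, we need another way to find a low starting point. We split the distances into small batches and find the minimum of each. The batches are chosen so that, in whatever order the clusters disappear, few distances need a second look. This task is related to the set-maxima problem [8].

A *block* is a simple graph whose vertices are present clusters and whose edges are ordered by their keys. Suppose its edges are partitioned into *batches*. The smallest edge of a batch is the *guard* of all edges in that batch.

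Let $\pi$ be an ordering of the vertices, thought of as their order of disappearance. Let $\mu_\pi(x)$ be the smallest guard that connects $x$ to a later vertex, or $\infty$ if there is none. An edge $xy$, with $x$ before $y$, is *exposed* by $\pi$ if its guard is smaller than $\mu_\pi(x)$. A guard is never exposed.

**Lemma 5.1.** *Let $t\ge2$ be an integer. Suppose we are given a block with at most $t^4$ vertices and edge set $E$, and a probability distribution on the orderings $\pi$. With $|E|+O(t^7\log t)$ comparisons we can deterministically form $O(t^7)$ batches, so that the expected number of exposed edges is $O(t^7)$.*

*Proof.* We form one batch in each round, and keep the guards sorted by binary insertion. During the construction, $\mu_\pi$ refers to the guards found so far.

The *demand at $x$* of an unbatched edge $xy$ is the largest $\lambda$, a guard or $\infty$, such that

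$$\Pr[\,x\text{ precedes }y\text{ and }\mu_\pi(x)\ge\lambda\,]\ge1/t.$$

It is $-\infty$ if $x$ precedes $y$ with probability less than $1/t$. The *level* of $x$ is the $t^3$-th largest demand at $x$, or $-\infty$ if $x$ has fewer than $t^3$ unbatched edges. Demands and levels never increase, and they are known without further comparisons.

In each round, choose a vertex $x$ of largest level $\lambda$, and call $\lambda$ the level of the round. If $\lambda=-\infty$, stop. Otherwise, call a batch *pending* if its guard is smaller than $\lambda$. Each batch is a star, and the *load* of a vertex is the number of pending batches in which it is a leaf. Among $t^3$ edges of largest demand at $x$, take $t$ whose other ends have the smallest loads. These form the new batch, with center $x$.

On stopping, make each remaining edge a batch by itself. Every edge has demand above $-\infty$ at one of its ends, so at most $t^4\cdot t^3$ edges remain. There are at most $|E|/t\le t^7$ earlier batches. This gives the stated numbers of batches and comparisons.

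We next bound the number of pending edges at a vertex. At the start or end of a round of level $\lambda$, consider a pending batch with center $x$. When it was formed, its guard had demand at least $\lambda$ at $x$. The guard itself is smaller than $\lambda$. So, on a set of orderings of probability at least $1/t$, it lowered $\mu_\pi(x)$ from at least $\lambda$ to less than $\lambda$. These sets are disjoint for different batches with center $x$, and hence there are at most $t$ such batches.

The loads therefore sum to at most $t^6$. A vertex chosen as a leaf has load at most $t^6/(t^3-t)\le2t^3$, and loads do not otherwise increase. Thus each vertex always meets $O(t^3)$ edges of pending batches.

Finally, fix $\pi$ and $x$, and let $\theta$ be the final value of $\mu_\pi(x)$. Consider an exposed edge $xy$ with $x$ before $y$, and the round in which it was batched.

*Case 1: its demand at $x$ was less than $\theta$.* Then $x$ precedes $y$, and $\mu_\pi(x)$ exceeded the demand at the start of that round. By the definition of demand, this event has probability less than $1/t$. Over all vertices, the expected number of such edges is at most $2|E|/t$.

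*Case 2: its demand at $x$ was at least $\theta$, and the round had level less than $\theta$.* At the start of the first round of level less than $\theta$, fewer than $t^3$ unbatched edges have demand at least $\theta$ at $x$. All edges of this case are among them.

*Case 3: the round had level at least $\theta$.* The guard of $xy$ is less than $\theta$, so its batch is pending at the end of the last round of level at least $\theta$. There are $O(t^3)$ such edges at $x$.

Summing over the vertices gives $O(t^7)$. □

We remove the distribution by multiplicative reweighting, as in [10]. Name the clusters $1,\dots,2n-1$ in order of creation.

**Lemma 5.2.** *Any $B$ blocks with at most $t^4$ vertices each can be processed by Lemma 5.1 as they arrive, so that every ordering of the names exposes $O(Bt^7+t^8n\log n)$ edges in total.*

*Proof.* Give each ordering weight $1$. Process each block using the distribution proportional to the current weights. Then multiply the weight of each ordering by $1+X/t^8$, where $X\le t^8$ is the number of edges it exposes in that block. These numbers are determined by the sorted guards.

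Each block multiplies the total weight by $1+O(1/t)$, so the final total is at most $(2n)!\,2^{O(B/t)}$. Since $1+z\ge2^z$ on $[0,1]$, an ordering that exposes $Y$ edges in all has weight at least $2^{Y/t^8}$. Taking logarithms proves the lemma. □

New clusters arrive one at a time, whereas a block needs many of them. Descending paths let us wait until enough have accumulated.

**Theorem 5.3.** *Every convex formula with the swapping property has a deterministic faithful bottom-up implementation that makes at most $n^2+O(n^{17/9}\log^2n)$ comparisons.*

*Proof.* Let $t=\lceil n^{1/9}\rceil$ and $b=\lfloor t^4/2\rfloor$. Each cluster is *young* when created, and may later be *promoted* to become *old*. To promote a group of at most $b$ clusters, divide the present old clusters into groups of size $b$, with one possibly smaller. Process one block between the new group and each of these, and one block inside the new group.

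We promote all singletons at the start, $b$ at a time. Every later promotion involves exactly $b$ clusters. There are thus $B=O(n^2/b^2)$ blocks. By Lemmas 5.1 and 5.2, the guards and the edges exposed by the actual order of disappearance number $O(n^{17/9}\log n)$.

*Finding the smallest old pair.* Keep all guards in one sorted list $W$. Let $e$ be the smallest edge of $W$ with both ends present, or $\infty$ if there is none. Insert into $W$ every present old pair, not yet listed, whose guard is less than $e$. The smallest present edge of $W$ is then the smallest old pair.

Each inserted edge is exposed by the actual order $\pi$. Indeed, let $x$ be its earlier end. The vertices of its block that are later than $x$ are still present, so $\mu_\pi(x)\ge e$. Maintaining $W$ by binary insertion therefore costs $O(n^{17/9}\log^2n)$ comparisons in all.

*Selecting the joins.* Find the smallest old pair $\{u,v\}$ and start a path at $u$. The pointer of $u$ leads to $v$ or to a young cluster. The first key on the path is at most that of every old pair. Hence each later old cluster on the path points to its predecessor or to a young cluster. We find the pointers of old clusters by examining only these candidates, and we find the pointers of young clusters by opening them.

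On reaching a mutual pair, join it, remove it from the path, and continue from the new end of the path. If only the initial cluster remains, discard it from the path. When the path is empty, start a new one as above. If fewer than two old clusters then remain, finish by applying the algorithm of [9] to the keys. The result is a complete run, so it is faithful by Lemma 4.2.

All open clusters lie on the path. The number of young clusters increases only when two old clusters are joined. Since keys decrease along the path, these two must then form the whole path. After such a join the path is empty and no cluster is open. If the number of young clusters has reached $b$, we promote them at this moment. Consequently:

- at most $b$ clusters are ever young;
- an opened cluster never becomes old;
- no new old pair appears while a path is in use.

*Counting comparisons.* Each of the $(n-1)^2$ distances lies in at most one block, and a distance in an opened row lies in none. Charge the cost of finding batch minima to the edges of the blocks. Charge the cost of an opening to the distances from the opened cluster to old clusters, leaving at most $b$ comparisons uncharged. No distance is charged twice.

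There are $O(n)$ pointer computations, and each costs $O(b)$ at an old cluster. Tree updates cost $O(nb\log n)$, and the final stage costs $O(b^2)$. These costs, the uncharged comparisons, and the sorting of guards within blocks are all within the bound for $W$. □

The weights in Lemma 5.2 range over all orderings, so Theorem 5.3 bounds comparisons only and does not give a polynomial running time. With Theorems 2.2 and 4.4, it shows that the optimal worst-case number of comparisons for bottom-up UPGMA and WPGMA is $n^2+o(n^2)$, both for deterministic and for always-faithful randomized implementations. The upper bounds also cover the selection steps of single and complete linkage, whereas the lower bounds are proved only for weighted means.
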